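# Asymptotically Optimal Regret for Quantum Bandits with Structure and Multiple Plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bandits in which rewards are accessed through quantum oracles, an action may consist of several arms, and the vector of means has a known structure. We determine the optimal coefficient of $\log T$ in the regret at every non-degenerate instance, which gives a quantum counterpart of the Graves–Lai theorem. The coefficient is at most $d/\pi$ for any family of actions on $d$ arms, and at most $2(D-1)/\pi$ for any finite linear bandit of dimension $D$. Strategies that do not entangle their queries to different arms can miss it by an arbitrarily large factor.

## 1 Introduction

In a stochastic multi-armed bandit, an agent repeatedly chooses among actions with unknown mean rewards. Its regret is the expected reward lost relative to the best action. Lai and Robbins [13] found the smallest coefficient of $\log T$ that the regret over $T$ steps can have at a given instance. Graves and Lai [9] extended this to problems in which actions share information. Bounds of this kind are the benchmark for structured and combinatorial bandits [5], including those whose actions are ordered lists of arms [18].

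Wan et al. [19] introduced a quantum version of the problem, where a play gives one call to a unitary that encodes the reward. They obtained regret $O(K\log T)$ for $K$ arms and polylogarithmic regret for linear bandits. Liu, Li and Lui [14] proved that the minimax regret for $K$ arms is $\Theta(K\log(1+T/K))$; see [20] for related lower bounds. For linear bandits of dimension $D$, the same authors [15] proved a lower bound $\Omega(D^{3/2}\log(1+T/D^{3/2}))$ for general action sets and an upper bound $O(D\log T\log(DT)\sqrt{\log(KT)})$ for $K$ actions.

These results concern worst-case orders of growth. To our knowledge, the optimal regret at a given instance of a structured quantum bandit has remained open, and the classical theory does not carry over. That theory rests on the chain rule, which writes the divergence between two instances as a sum over plays. Two fixed unitaries, however, can be distinguished without error in a bounded number of calls [1], so no single alternative forces logarithmic regret [14]. On the algorithmic side, the methods of [14, 15, 19] estimate each mean separately and combine the estimates classically. We will see that this scheme is in general suboptimal, whatever estimator it uses.

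We solve the problem for arbitrary families of actions and for parameter sets that are finite unions of compact convex sets. Section 2 describes the model. Section 3 gives a substitute for the chain rule: the negative divergence, as a function of the alternative, extends to a plurisubharmonic function whose growth is bounded by the expected numbers of plays. This yields a lower bound, which we then estimate in several settings. Section 4 shows that every function of this kind can be turned into a quantum test, and derives a matching algorithm that does not need to know the horizon.

## 2 Problem Formalization

There are arms $1,\dots,d$ and a known family $\mathcal A$ of at least two nonempty sets of arms, called *actions*. Every arm belongs to some action. The unknown vector of means $\theta$ lies in a known compact set $\Theta\subseteq[0,1]^d$. Action $a$ has reward and gap
$$\mu_a(\theta)=\sum_{i\in a}\theta_i,\qquad \Delta_a(\theta)=\max_{b\in\mathcal A}\mu_b(\theta)-\mu_a(\theta).$$

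Arm $i$ is represented by a unitary $O_i$ on a known finite-dimensional register that contains a flag qubit. The only promise is that measuring the flag of $O_i|0\rangle$ gives $1$ with probability $\theta_i$. This is the usual oracle of amplitude estimation [3]. The oracles of [19] for rewards in $[0,1]$ take this form after one controlled rotation, so our upper bounds apply to them. Our lower bounds use the fact that the signs of the amplitudes are not promised.

The agent has a quantum memory, on which it may perform any operations and measurements that do not depend on the oracles. At each step it selects an action $a$, which is a classical choice. For each $i\in a$, it may then make one call to $O_i$ or $O_i^\dagger$. The lower bounds allow controlled calls, and the algorithm does not use them.

Let $N_T(a)$ be the number of plays of $a$ in the first $T$ steps. The regret is
$$\mathbf{Reg}_T(\theta)=\sup\ \sum_{a\in\mathcal A}\Delta_a(\theta)\,\mathbb E N_T(a),$$
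where the supremum is over all oracles with means $\theta$. A strategy is *uniformly good* if $\mathbf{Reg}_T(\theta)=o(T^\alpha)$ for all $\theta\in\Theta$ and $\alpha>0$. In the lower bounds, the strategy may depend on $T$. Logarithms are natural, and implicit constants may depend on the instance.

## 3 Lower Bounds for Regret

Fix $\theta\in\Theta$ with a unique optimal action $a^*$, and write $\Delta_a=\Delta_a(\theta)$. Let $J$ be the set of arms outside $a^*$. The arms of $a^*$ can be observed at no cost, so the relevant alternatives form the compact set
$$\Lambda=\{\lambda_J:\ \lambda\in\Theta,\ \lambda_i=\theta_i\text{ for }i\in a^*,\ \mu_a(\lambda)\ge\mu_{a^*}(\lambda)\text{ for some }a\ne a^*\}.$$
Define $\Lambda^\circ$ in the same way with a strict inequality.

A function $u:\mathbb C^J\to[-\infty,\infty)$ is *plurisubharmonic* (psh) if it is upper semicontinuous and satisfies the sub-mean value inequality on every complex line. Positive combinations of functions $\log|P|$, with $P$ a polynomial, are examples. For $n\in[0,\infty)^J$, let $\mathcal L(n)$ be the class of psh functions with
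$$u(z)\le\sum_{i\in J}n_i\log^+|z_i|+O(1).$$

For nonnegative numbers $c=(c_a)_{a\ne a^*}$, put $n_i(c)=\sum_{a\ni i}c_a$ for $i\in J$. We call $c$ *sufficient* if some $u\in\mathcal L(n(c))$ satisfies
$$u\le0\ \text{ on }[0,1]^J,\qquad u(\theta_J)=0,\qquad u\le-1\ \text{ on }\Lambda. \tag{1}$$
The coefficient in our bounds is the value of the convex program
$$C(\theta)=\inf\Big\{\sum_{a\ne a^*}c_a\Delta_a:\ c\text{ is sufficient}\Big\}. \tag{2}$$

The next lemma explains this definition. For $\lambda\in[0,1]^d$, let $\beta_i=\arcsin\sqrt{\lambda_i}$. Let $P_\lambda$ denote probability when each $O_i$ rotates the flag by an angle $\alpha_i$, drawn at the start independently and uniformly from $\{\pm\beta_i,\ \pi\pm\beta_i\}$. These oracles have means $\lambda$.

**Lemma 1.** *Fix a strategy and $T$. Let $Z$ be a classical record of the first $T$ steps that takes finitely many values and determines all $N_T(a)$. For $\lambda$ equal to $\theta$ on $a^*$, the function*
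$$\lambda_J\mapsto-\mathrm{KL}\big(P_\theta^Z\,\|\,P_\lambda^Z\big)$$
*is the restriction to $[0,1]^J$ of a function $v_T\in\mathcal L(n(c))$, where $c_a=\mathbb E_\theta N_T(a)$.*

To deduce a bound on the regret, we need two assumptions.

**Assumption 1.** *Convexity condition: $\Theta$ is a finite union of compact convex sets.*

This covers unrelated means, linear, Lipschitz and unimodal structures, and position-based models with known position weights.

**Assumption 2.** *Non-degeneracy condition: $\theta$ has a unique optimal action, and $\Lambda^\circ$ is dense in $\Lambda$.*

If $\Theta$ is convex, density can fail only when, for some $a\neq a^*$, the maximum of $\mu_a-\mu_{a^*}$ over the points of $\Theta$ that agree with $\theta$ on $a^*$ is exactly zero. For $\Theta=[0,1]^d$, Assumption 2 therefore holds outside finitely many hyperplanes.

**Theorem 1.** *Under Assumptions 1 and 2, every uniformly good strategy satisfies*
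$$\liminf_{T\to\infty}\frac{\mathbf{Reg}_T(\theta)}{\log T}\ge C(\theta).$$

Section 4 shows that this bound is attained. The classical Graves–Lai program is obtained from (2) by allowing only the function
$$u(z)=\sum_{i\in J}n_i(c)\Big(\theta_i\log\frac{|z_i|}{\theta_i}+(1-\theta_i)\log\frac{|1-z_i|}{1-\theta_i}\Big).$$
The quantum advantage is thus the freedom to choose $u$. The classical coefficient can diverge as the gaps shrink, whereas $C(\theta)$ has bounds that involve neither the gaps nor the number of actions.

**Theorem 2.** *For all $\mathcal A$ and $\Theta$, and every $\theta$ with a unique optimal action,*
$$C(\theta)\le\frac{d-|a^*|}{\pi}.$$
*This is sharp for ordered lists. Suppose that the arms are the pairs of one of $m$ slots and one of $N>m$ items, an action fills the slots with distinct items, and $\Theta=[0,1]^{mN}$. Then the supremum of $C(\theta)$ over instances satisfying Assumption 2 is $m(N-1)/\pi$.*

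In a *linear bandit of dimension $D$*, the actions are the single arms, and $\Theta$ is the intersection of $[0,1]^d$ with a $D$-dimensional linear subspace.

**Theorem 3.** *In a linear bandit of dimension $D$, every $\theta$ with a unique optimal action satisfies $C(\theta)\le2(D-1)/\pi$. For $D\ge2$, there are such instances that satisfy Assumption 2 and have $C(\theta)\ge(D-1)/2-\varepsilon$, for any given $\varepsilon>0$.*

One might expect (2) to reduce to separate testing problems for the individual oracles. Our last lower bound shows that it does not.

**Assumption 3.** *Locality condition: the agent's memory consists of one register per arm, initially in a product state. The oracle $O_i$ acts only on register $i$. The registers interact only through a classical transcript, which takes finitely many values for each $T$.*

**Theorem 4.** *Let $\Theta=[0,1]^{2m}$, and let $\mathcal A$ consist of two disjoint actions $a^*$ and $b$ of size $m$. Let $\theta_i=1/2$ on $b$ and $\theta_i=1/2+\delta/m$ on $a^*$. As $\delta\downarrow0$ with $m$ fixed, $C(\theta)\to1/\pi$. In contrast, every uniformly good strategy satisfying Assumption 3 has*
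$$\liminf_{T\to\infty}\frac{\mathbf{Reg}_T(\theta)}{\log T}\ge\frac1{2\pi}\Big(1+\frac12+\dots+\frac1m\Big)-o(1),$$
*where the $o(1)$ term does not depend on the strategy.*

Entanglement between sensors is known to reduce the variance in estimating a sum of phases [17]. Theorem 4 exhibits a related effect for the regret. The rest of this section contains the proofs.

**Proof of Lemma 1.** We split the sample space according to the whole vector of play counts, as in the classical bound of [18], and apply the polynomial method [2] to each part.

Let $p_\omega(\lambda)=P_\lambda(Z=\omega)$, and let $k_i(\omega)$ be the number of plays of actions containing $i$ when $Z=\omega$. Fix the angles $\alpha$ and a sequence of actions compatible with $\omega$. The probability of seeing this sequence and $Z=\omega$ is obtained by applying fixed linear maps and oracle calls to the initial density matrix, and taking the trace.

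There are at most $k_i(\omega)$ calls to arm $i$. Each is a conjugation by a matrix whose entries are trigonometric polynomials of degree at most one in $\alpha_i$. The probability therefore has degree at most $2k_i(\omega)$ in $\alpha_i$. Averaging over the four values of $\alpha_i$ leaves only the terms $\cos 2l\beta_i$ with $l\le k_i(\omega)$. Since $\cos2\beta_i=1-2\lambda_i$, the function $p_\omega$ is a polynomial of degree at most $k_i(\omega)$ in $\lambda_i$.

Freeze the coordinates in $a^*$ at $\theta$, and put
$$v_T(z)=\sum_{\omega:\,p_\omega(\theta_J)>0}p_\omega(\theta_J)\log\frac{|p_\omega(z)|}{p_\omega(\theta_J)}. \tag{3}$$
This function is psh and equals the negative divergence on the cube. Its growth in $z_i$ is at most $\mathbb E_\theta k_i(Z)=n_i(c)$. ∎

**Proof of Theorem 1.** Let $Z$ be the vector of play counts. We may assume that the lower limit is finite, and restrict $T$ to a sequence that attains it. Then $\nu_T:=\sum_{i\in J}\mathbb E_\theta k_i(Z)=O(\log T)$.

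**Step 1.** We bound $v_T$ pointwise by the standard data-processing argument [8]. Let $\lambda_J\in\Lambda^\circ$ and $E=\{N_T(a^*)\ge T/2\}$. Uniform goodness and Markov's inequality give $P_\theta(E)\to1$ and $P_\lambda(E)\le T^{-1+o(1)}$. Hence
$$-v_T(\lambda_J)\ge P_\theta(E)\log\frac1{P_\lambda(E)}-\log2\ge(1-o(1))\log T. \tag{4}$$

**Step 2.** We make (4) uniform over $\Lambda$ with a Remez inequality. A one-variable inequality of this type underlies the minimax bound of [14].

The Brudnyi–Ganzburg inequality [4] implies the following. Let $B$ be a compact convex set of dimension $k\ge1$, and let $P$ be a real polynomial of total degree at most $\nu$. If $\log|P|\le M$ on $B$ except on a subset of relative measure $s<1$, then
$$\max_B\log|P|\le M+2\nu\operatorname{artanh}\big(s^{1/(2k)}\big). \tag{5}$$

This also holds with $v_T$ and $\nu_T$ in place of $\log|P|$ and $\nu$. Indeed, apply it to $P_R=\prod_\omega p_\omega^{\lceil Rp_\omega(\theta_J)\rceil}$ and let $R\to\infty$. On the cube, $R^{-1}\log P_R$ is at most $v_T-H$ and converges pointwise to it, where $H$ is the entropy of $Z$ under $P_\theta$. Moreover, $\limsup_R R^{-1}\deg P_R\le\nu_T$.

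By Assumptions 1 and 2, $\Lambda$ is a finite union of sets $B$, each the closure of a convex subset of $\Lambda^\circ$. Thus (4) holds at almost every point of $B$, with respect to Lebesgue measure on its affine hull. Fix $\varepsilon\in(0,1/2)$. The relative measure of $\{v_T>-(1-\varepsilon)\log T\}$ in $B$ tends to zero. By (5), or by (4) if $B$ is a point, for large $T$ we have
$$v_T\le-(1-2\varepsilon)\log T\quad\text{on }\Lambda.$$

Dividing $v_T$ by $(1-2\varepsilon)\log T$ shows that $c_a=\mathbb E_\theta N_T(a)/((1-2\varepsilon)\log T)$ is sufficient. Therefore $\mathbf{Reg}_T(\theta)\ge(1-2\varepsilon)C(\theta)\log T$. ∎

The other three theorems require explicit functions $u$. We begin with a Schwarz–Christoffel integral of the kind used in polynomial approximation on two intervals [7]. For $0\le p<q<1$, put
$$Q(p,q)=\int_p^q\sqrt{\frac{t-p}{(q-t)\,t\,(1-t)}}\,dt .$$
We have $t(1-t)\le1/4$ and $\int_p^q\sqrt{(t-p)/(q-t)}\,dt=\pi(q-p)/2$. Hence $Q(p,q)\ge\pi(q-p)$, and the ratio of the two sides tends to one as $p,q\to1/2$.

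**Lemma 2.** *(i) There is a continuous function $G_{p,q}\in\mathcal L(1)$ on $\mathbb C$ that equals $0$ on $[0,p]$, strictly decreases on $[p,q]$, and equals $-Q(p,q)$ on $[q,1]$.*

*(ii) Suppose that $p>0$ and that $v\in\mathcal L(n)$ satisfies $v\le0$ on $[0,1]$, $v(p)=0$, and $v\le-1$ on $[q,1]$. Then $n\ge1/Q(p,q)$.*

**Proof.** (i) In the upper half-plane, let
$$f(w)=(w-p)^{1/2}\,w^{-1/2}(w-q)^{-1/2}(w-1)^{-1/2},$$
with principal roots. Let $G(z)=\operatorname{Re}\int_p^zf$, extended by continuity and by $G(\bar z)=G(z)$.

On the real line, $f$ is imaginary on $(0,p)$ and $(q,1)$, real elsewhere, and negative on $(p,q)$. This gives the stated values. By reflection, it also shows that $G$ is harmonic outside $[0,p]\cup[q,1]$.

In the upper half-plane, $\arg f\in(-\pi,0)$, so $G$ increases with $|\operatorname{Im}z|$. The sub-mean value inequality therefore holds at interior points of the two intervals, and their endpoints are removable. Finally, $f(w)=1/w+O(|w|^{-2})$ gives $G(z)=\log|z|+O(1)$ at infinity.

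(ii) Suppose that $nQ(p,q)<1$. Enlarging $n$, we may assume $n>0$. Choose $p'\in(0,p)$ with $nQ(p',q)\le1$. The function $v-nG_{p',q}$ is nonpositive on $[0,p']\cup[q,1]$, and is subharmonic and bounded above on the complement. The maximum principle gives $v(p)\le nG_{p',q}(p)<0$, a contradiction. ∎

In several variables it is easier to work with angles. Write $x(w)=\sin^2(w/2)$, applied coordinatewise. All preimages of points of $[0,1]$ are real, and $x$ is $\frac12$-Lipschitz on $\mathbb R$.

**Lemma 3.** *Let $U$ be psh on $\mathbb C^J$ and uniformly continuous on each set $\{|\operatorname{Im}w|\le R\}$, with*
$$U(w)\le\sum_{i\in J} n_i(c)|\operatorname{Im}w_i|+O(1).$$
*Suppose that $U\le0$ on $\mathbb R^J$, that $U$ vanishes at some point of $x^{-1}(\theta_J)$, and that $U\le-1$ on $x^{-1}(\Lambda)$. Then $c$ is sufficient.*

**Proof.** Put $u(z)=\sup\{U(w):x(w)=z\}$. Then $u\circ x$ is the supremum of the functions obtained from $U$ by sign changes and $2\pi$-shifts of coordinates. This family is locally equicontinuous and locally bounded above, so $u\circ x$ is continuous and psh.

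Since $x$ is an open surjection, $u$ is continuous. It is psh off the hyperplanes $z_i\in\{0,1\}$, because $x$ has holomorphic local inverses there. These hyperplanes are removable. The bound $|\operatorname{Im}w_i|\le\log^+|x(w_i)|+O(1)$ gives $u\in\mathcal L(n(c))$, and (1) is immediate. ∎

We will apply Lemma 3 with the following building block. Let $B(w)$ be the Poisson integral of $(1-t^2)_+$ in each half-plane, and put
$$h(w)=B(w)-1+\frac4\pi|\operatorname{Im}w|.$$
This function is uniformly continuous, is at most $\frac4\pi|\operatorname{Im}w|$, and equals $-\min(t^2,1)$ at real $t$. It is subharmonic, since its distributional Laplacian is carried by $\mathbb R$ with density
$$2\Big(\frac4\pi-\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{-2s}{t-s}\,ds\Big)=\frac{4t}\pi\log\Big|\frac{1+t}{1-t}\Big|\ge0 .$$

**Proof of Theorem 2.** We divide the gaps among the arms by the proportionally fair rule [11]. Let $t\in(0,\infty)^J$ maximize $\sum_i\log t_i$ subject to
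$$\sum_{i\in a\setminus a^*}t_i\le\Delta_a\qquad(a\ne a^*).$$
The Lagrange multipliers $\gamma_a\ge0$ satisfy $\sum_{a\ni i}\gamma_a=1/t_i$. By complementary slackness, $\sum_a\gamma_a\Delta_a=|J|$.

If $\lambda_J\in\Lambda$, then $\sum_{i\in a\setminus a^*}(\lambda_i-\theta_i)\ge\Delta_a>0$ for some $a$. Hence $\lambda_i\ge\theta_i+t_i$ for some $i$. For $s\in(0,1)$, put
$$u(z)=\sum_{i\in J:\ \theta_i+t_i\le1}\frac{G_{\theta_i,\theta_i+st_i}(z_i)}{\pi st_i}.$$
By Lemma 2(i), this function satisfies (1) and shows that $c_a=\gamma_a/(\pi s)$ is sufficient. Letting $s\to1$ gives $C(\theta)\le|J|/\pi$.

For ordered lists, write $(k,j)$ for item $j$ in slot $k$. Set $\theta_{k,k}=1/2$, and set $\theta_{k,j}=1/2-g_{k,j}$ for $j\ne k$, where $g_{k,j}=\varepsilon$ if $j\le m$ and $g_{k,j}=\varepsilon^2$ if $j>m$. For small $\varepsilon$, Assumption 2 holds, $|J|=m(N-1)$, and
$$\sum_ac_a\Delta_a=\sum_{i\in J}n_i(c)g_i.$$

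Each $i=(k,j)\in J$ belongs to an action with gap at most $(1+\varepsilon)g_i$. To obtain it from $a^*$, put item $j$ in slot $k$ and, if $j\le m$, put item $m+1$ in slot $j$. Raising $\theta_i$ alone by at least $(1+\varepsilon)g_i$ therefore gives a point of $\Lambda$.

Let $c$ be sufficient. Lemma 2(ii), applied on the $i$-th coordinate line through $\theta_J$, gives
$$n_i(c)g_i\ge\frac{g_i}{Q(\theta_i,\theta_i+(1+\varepsilon)g_i)}.$$
The right-hand side tends to $1/\pi$ as $\varepsilon\to0$. ∎

**Proof of Theorem 3.** The optimal arm has a positive mean, so fixing that mean is a nontrivial linear condition. Hence the vectors $\xi=((\lambda_i-\theta_i)/\Delta_i)_{i\in J}$ with $\lambda_J\in\Lambda$ lie in a subspace $E$ of dimension at most $D-1$. By the Kiefer–Wolfowitz theorem [12], there are $\gamma_i\ge0$ with $\sum_i\gamma_i=\dim E$ such that
$$\|\xi\|_\infty^2\le\sum_i\gamma_i\xi_i^2\qquad(\xi\in E).$$
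A point of $\Lambda$ has $\|\xi\|_\infty\ge1$, and therefore
$$\sum_i\gamma_i\min(\xi_i^2,1)\ge\sum_i\gamma_i\frac{\xi_i^2}{\|\xi\|_\infty^2}\ge1 .$$

Choose $\varphi$ with $x(\varphi)=\theta_J$, and put $U(w)=\sum_i\gamma_i\,h\big((w_i-\varphi_i)/(2\Delta_i)\big)$. If $x(w)=\lambda_J$, then $|w_i-\varphi_i|\ge2|\lambda_i-\theta_i|$. Thus $U\le-1$ on $x^{-1}(\Lambda)$. By Lemma 3, $c_i=2\gamma_i/(\pi\Delta_i)$ is sufficient, which proves the upper bound.

For the example, fix $\delta\in(0,1/2)$. Take arms with means $(1+2\delta)y_0$ and $y_0\pm y_k$ for $1\le k\le D-1$, where $y\in\mathbb R^D$. Let $\theta$ correspond to $y=(1/2,0,\dots,0)$. All positive gaps equal $\delta$, and Assumption 2 holds.

Let $c$ be sufficient, and restrict its function $u$ to the line on which only $y_k$ varies. The restriction lies in $\mathcal L(c_{k,+}+c_{k,-})$, vanishes at $0$, and is at most $-1$ on $[-\frac12,-\delta]\cup[\delta,\frac12]$. The Green function of the complement of this set, with pole at infinity, equals $\operatorname{artanh}2\delta$ at $0$. The maximum principle gives $(c_{k,+}+c_{k,-})\operatorname{artanh}2\delta\ge1$. Hence
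$$C(\theta)\ge\frac{(D-1)\delta}{\operatorname{artanh}2\delta},$$
which tends to $(D-1)/2$ as $\delta\to0$. ∎

**Proof of Theorem 4.** Here $J=b$, $\Delta_b=\delta$, and $\Lambda=\{\lambda\in[0,1]^m:\sum_i(\lambda_i-\frac12)\ge\delta\}$. Assumption 2 holds for small $\delta$. Note that $x(\frac\pi2+t)=(1+\sin t)/2$.

**Step 1.** We find the limit of $C(\theta)$. Lemma 2(ii) on one coordinate line gives $C(\theta)\ge\delta/Q(\frac12,\frac12+\delta)$, which tends to $1/\pi$.

For the other direction, put $S(w)=\sum_i(w_i-\frac\pi2)$ and $q=x(\frac\pi2+2\delta-m\delta^{3/2})$, and define
$$U(w)=\frac{G_{1/2,q}\big(x(\frac\pi2+S(w))\big)}{Q(1/2,q)}+\sum_ih\Big(\frac{w_i-\pi/2}{\sqrt\delta}\Big).$$
All terms are nonpositive on $\mathbb R^m$ and vanish at $(\frac\pi2,\dots,\frac\pi2)$.

Suppose that $x(w)\in\Lambda$. If some $|w_i-\frac\pi2|\ge\sqrt\delta$, the corresponding term of the sum equals $-1$. Otherwise, $|t-\sin t|\le|t|^3$ gives $2\delta-m\delta^{3/2}\le S(w)\le m\sqrt\delta$, so the first term equals $-1$ when $\delta$ is small. Lemma 3 now gives
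$$C(\theta)\le\delta\Big(\frac1{Q(1/2,q)}+\frac4{\pi\sqrt\delta}\Big)\longrightarrow\frac1\pi .$$

**Step 2.** Under Assumption 3, let $Z$ be the whole transcript. Along a fixed transcript the registers evolve separately, and the angles $\alpha_i$ are independent. Hence $p_\omega$ is a product of polynomials in single variables, and (3) is a sum of functions of single variables.

The proof of Theorem 1 applies to this $Z$ without change. It is thus enough to bound $\delta c_b$ from below when (1) holds for a function $u=\sum_iu_i(z_i)$ with $u_i\in\mathcal L(c_b)$ and $u_i(\frac12)=0$.

Let $v=\frac1m\sum_iu_i$ and $V(w)=v(x(\frac\pi2+w))$. Then $V\le0$ on $\mathbb R$ and $V(0)=0$. Put $t_0=\pi/2$ and $t_s=\arcsin(2\delta/s)$ for $1\le s\le m$. If $t\in[t_s,\pi/2]$, raising any $s$ coordinates of $\theta_J$ to $x(\frac\pi2+t)$ gives a point of $\Lambda$. Averaging over the choice of these coordinates shows that $V(t)\le-1/s$. Thus $V\le-f$ on $\mathbb R$, where $f=1/s$ on $[t_s,t_{s-1})$ and $f=0$ elsewhere.

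In each half-plane, $V(w)-c_b|\operatorname{Im}w|$ is subharmonic and bounded above, so it is at most the Poisson integral of $-f$. Since $f$ vanishes near $0$, as $w\to0$ we obtain
$$V(w)\le(c_b-I+o(1))|\operatorname{Im}w|,\qquad I=\frac1\pi\int\frac{f(t)}{t^2}\,dt.$$
The sub-mean value inequality at $0$ forces $c_b\ge I$. Finally,
$$\delta I=\frac1\pi\sum_{s=1}^m\frac1s\Big(\frac\delta{t_s}-\frac\delta{t_{s-1}}\Big)\longrightarrow\frac1{2\pi}\sum_{s=1}^m\frac1s .\qquad∎$$

## 4 Asymptotically Optimal Algorithm

Like the classical strategies of [5, 9], our algorithm uses a rough estimate of $\theta$ to plan its exploration. It carries out the plan through a sequence of tests with fresh queries, so that the probabilities of repeatedly confirming a wrong action multiply. A *test* is a procedure that plays each action $a$ a prescribed number $k_a$ of times and then accepts or rejects. Guarantees for tests are always required for all oracles with the given means.

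We use two standard subroutines. The first is amplitude estimation [3] with median amplification. It estimates $\theta_i$ within $\eta$, with failure probability at most $\beta\le 1/2$, using $O(\eta^{-1}\log(1/\beta))$ calls.

The second is an elimination strategy $\mathrm{Elim}(H)$ for a known horizon $H$, a variant of the algorithm in [19]. In phase $l$, it estimates the reward of every surviving action within $2^{-l}$, with failure probability $H^{-2}$, by playing that action $O(2^l\log H)$ times. It then discards the actions whose estimates are more than $2^{1-l}$ below the best one. With probability at least $1-1/H$, all completed estimates are correct. In that case an optimal action survives, and an action with gap $\Delta>0$ is played $O(\Delta^{-1}\log H)$ times. The regret is therefore $O(1+\log H)$.

**Algorithm 1.** For epochs $r=1,2,\dots$:

1. Estimate each $\theta_i$ within $r^{-1/2}$, with failure probability at most $r^{-10}$. Let $\hat\theta$ be the estimate, and let $\hat a$ maximize $\mu_a(\hat\theta)$.
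2. Call a test *admissible* if it meets three conditions:
   - it makes at most $r^2$ plays;
   - it accepts with probability at least $1-r^{-10}$ under every $\lambda\in\Theta$ with $\|\lambda-\hat\theta\|_\infty\le r^{-1/2}$;
   - it accepts with probability at most $e^{-r}$ under every $\lambda\in\Theta$ for which $\hat a$ is not optimal.

   If admissible tests exist, run one that minimizes $\sum_ak_a\Delta_a(\hat\theta)$. If it accepts, the epoch *confirms* $\hat a$.
3. Let $H_r=\lceil e^{r^2/2-r}\rceil$. If all epochs $s\in[\sqrt r,r]$ confirmed the same action, play it $H_r$ times. Otherwise run $\mathrm{Elim}(H_r)$.

**Theorem 5.** *Algorithm 1 is uniformly good. At every $\theta\in\Theta$ with a unique optimal action,*
$$\limsup_{T\to\infty}\frac{\mathbf{Reg}_T(\theta)}{\log T}\le C(\theta).$$
*In particular, it attains the bound of Theorem 1 under Assumptions 1 and 2.*

**Proof.** When $\theta$ has a unique optimal action $a^*$, fix a sufficient $c$ and $\varepsilon\in(0,1)$, and put $c'_a=(1+\varepsilon)c_a+5\varepsilon$. Define the compact set
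$$\Lambda^+=\{\lambda\in\Theta:\ \mu_a(\lambda)\ge\mu_{a^*}(\lambda)\text{ for some }a\ne a^*\}.$$
The argument has three steps, of which the first and third concern such $\theta$.

- *Step A.* There are a neighborhood $\mathcal N$ of $\theta$ and a number $\kappa>0$ such that, for all large $r$, some test has the following properties. It plays each $a\ne a^*$ at most $c'_ar$ times and plays $a^*$ $O(r)$ times. It accepts with probability at least $1-e^{-\kappa r}$ on $\mathcal N$ and at most $e^{-r}$ on $\Lambda^+$.
- *Step B.* At every $\theta\in\Theta$, the total expected regret from playing confirmed actions in line 3 is finite.
- *Step C.* The remaining expected regret of epoch $r$ is at most $r\sum_{a\ne a^*}c'_a\Delta_a+o(r)$.

We first derive the theorem from these statements. Let $R$ be the first index with $H_R\ge T$. Step $T$ occurs no later than epoch $R$, and $R^2/2=(1+o(1))\log T$.

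At any $\theta$, lines 1 and 2 and the subroutine $\mathrm{Elim}(H_r)$ have expected regret $O(r^2)$. Together with Step B, this gives $\mathbf{Reg}_T=O(\log^{3/2}T)$, so the algorithm is uniformly good. If the optimal action is unique, Steps B and C give
$$\mathbf{Reg}_T(\theta)\le\Big(\sum_{a\ne a^*}c'_a\Delta_a+o(1)\Big)\frac{R^2}2 .$$
Letting $\varepsilon\to0$ and taking the infimum over $c$ proves the claim. ∎

**Proof of Step A.** We use phase estimation with a prescribed input state (see [10] for one phase), choosing that state to be entangled across the arms.

*The measurement.* Let the true means be $\lambda$, let $\Pi$ project on the flag value $1$, and put
$$\Gamma_i=O_i\,(2|0\rangle\langle0|-I)\,O_i^\dagger\,(I-2\Pi).$$
The state $O_i|0\rangle$ is a combination of eigenvectors of $\Gamma_i$ whose eigenvalues $e^{\mathrm i\psi_i}$ satisfy $x(\psi_i)=\lambda_i$ [3]. We prepare these states once and then act on them only by controlled powers of the $\Gamma_i$. We may therefore condition on a fixed vector of eigenphases $\psi\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $x(\psi)=\lambda$.

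Applying $\Gamma_i^{k_i}$, controlled by a register that holds an integer $|k_i|\le K_i$, takes $2K_i$ calls. Indeed, both positive and negative powers are alternating products of the two reflections, and only the gates that do not involve the oracle need to be controlled. The circuits for different arms act on different registers, so their calls can be interleaved in any order.

Let $W(y)=\sum_k\hat W_ke^{\mathrm ik\cdot y}$ be a nonzero trigonometric polynomial with frequencies $|k_i|\le K_i$. Norms and densities below refer to the uniform probability measure $dy$ on $\mathbb T^d$. Prepare $\sum_k\hat W_k|k\rangle/\|W\|_2$ and apply the controlled powers. Then perform the measurement $|e_y\rangle\langle e_y|\,dy$, where $|e_y\rangle=\sum_ke^{-\mathrm ik\cdot y}|k\rangle$. The amplitude of the outcome $y$ is $W(\psi+y)/\|W\|_2$. Thus the outcome $Y$ satisfies
$$\psi+Y\ \text{ has density }\ |W|^2/\|W\|_2^2 . \tag{6}$$

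*The polynomial.* Let $u\in\mathcal L(n(c))$ satisfy (1). We convert it into a polynomial by Demailly's method [6]. The Ohsawa–Takegoshi extension theorem [16], applied one coordinate at a time, gives the following statement. If $\Phi$ is psh on $\mathbb C^J$ and $\Phi(\theta_J)=0$, there is an entire function $F$ with $F(\theta_J)=1$ and
$$\int_{\mathbb C^J}|F|^2e^{-\Phi}\prod_{i\in J}(1+|z_i-\theta_i|^2)^{-2}\le A,$$
where $A$ depends only on $|J|$.

Let $F_r$ be this function for $\Phi=(1+\varepsilon)ru$, with $F_r=1$ if $J$ is empty. Let $u_\eta(z)$ be the maximum of $u$ on the closed ball of radius $\eta\le1$ about $z$. The sub-mean value inequality for $|F_r|^2$ gives
$$|F_r(z)|^2\le A_\eta\,e^{(1+\varepsilon)ru_\eta(z)}\prod_{i\in J}(1+|z_i|)^4, \tag{7}$$
where $A_\eta$ does not depend on $r$. By Cauchy's estimates, $F_r$ is a polynomial of degree at most $(1+\varepsilon)rn_i(c)/2+2$ in $z_i$.

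*The input states.* Put $\tau_i=\varepsilon$ for $i\in J$ and $\tau_i=M$ for $i\in a^*$, with $M>0$ chosen below. For each $\varphi$ in the finite set $x^{-1}(\theta)\subset\mathbb T^d$, define
$$W_\varphi(y)=F_r(x(y)_J)\prod_{i=1}^d\cos^{2\lceil\tau_ir\rceil}\frac{y_i-\varphi_i}2,$$
$$g_\varphi(y)=(1+\varepsilon)\,u(x(y)_J)+4\sum_{i=1}^d\tau_i\log\Big|\cos\frac{y_i-\varphi_i}2\Big| .$$
The function $g_\varphi$ is upper semicontinuous and is negative at every $y\ne\varphi$.

The trigonometric polynomial $W_\varphi$ has $O(r^d)$ terms, and $W_\varphi(\varphi)=1$. By the Cauchy–Schwarz inequality, $\|W_\varphi\|_2^{-2}=O(r^d)$. Hence (7) implies, for every compact $X\subseteq\mathbb T^d$,
$$\limsup_{r\to\infty}\frac1r\log\max_X\frac{|W_\varphi|^2}{\|W_\varphi\|_2^2}\le\max_Xg_\varphi . \tag{8}$$
To obtain (8), first use $u_\eta$ in place of $u$, and then let $\eta\downarrow0$. The maxima of decreasing upper semicontinuous functions on a compact set converge to the maximum of their limit.

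Consider the points $y\in x^{-1}(\Lambda^+)$ with $(1+\varepsilon)u(x(y)_J)\ge-1$. They form a compact set. None of them agrees with $\varphi$ on all of $a^*$, since then $x(y)_J$ would lie in $\Lambda$, where $u\le-1$. For large $M$, we therefore have $g_\varphi<-1$ on all of $x^{-1}(\Lambda^+)$, for every $\varphi$.

By upper semicontinuity, $g_\varphi<-1$ also holds on the closed $\rho$-neighborhood $X_\rho$ of $x^{-1}(\Lambda^+)$, for some $\rho>0$. Decrease $\rho$ so that distinct points of $x^{-1}(\theta)$ are more than $2\rho$ apart.

*The test.* It has two stages.

1. Perform (6) with $W^0(y)=\prod_i\cos^{2\lceil\varepsilon r\rceil}(y_i/2)$, and call the outcome $Y^0$. Let $\varphi$ be a point of $x^{-1}(\theta)$ nearest to $-Y^0$.
2. Perform (6) with $W_\varphi$, and accept if the outcome $Y$ is within $\rho$ of $0$.

For the first stage, including the preparation of the states, it is enough to play each action $2\lceil\varepsilon r\rceil+1$ times. For the second, it is enough to play $a^*$ $2\lceil Mr\rceil$ times and each other action $\lceil(1+\varepsilon)c_ar\rceil+2\lceil\varepsilon r\rceil+4$ times. For large $r$, these counts are as claimed.

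If $\lambda\in\Lambda^+$, acceptance implies $\psi+Y\in X_\rho$. By (6) and (8), this has probability at most $e^{-r}$ for large $r$, whichever $\varphi$ was selected.

Finally, choose $\mathcal N$ so that every $\psi$ with $x(\psi)\in\mathcal N$ is within $\rho/2$ of some $\varphi^0\in x^{-1}(\theta)$. Except with exponentially small probability, $\psi+Y^0$ is within $\rho/2$ of $0$, and then $\varphi=\varphi^0$. Apply (8) to the complement of the open $\rho/2$-ball about $\varphi$. It shows that, again except with exponentially small probability, $\psi+Y$ is within $\rho/2$ of $\varphi$. When both events occur, the test accepts. ∎

**Proof of Step B.** Given the past, epoch $s$ confirms a fixed suboptimal action with probability at most $e^{-s}$. We have $\sum_{\sqrt r\le s\le r}s\ge(r^2-\sqrt r)/2$. The expected regret from playing a confirmed action in epoch $r$ is therefore at most
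$$d\,|\mathcal A|\,H_r\,e^{-(r^2-\sqrt r)/2}\le2d\,|\mathcal A|\,e^{-r+\sqrt r/2},$$
which is summable. ∎

**Proof of Step C.** Line 1 makes $O(\sqrt r\log r)=o(r)$ plays. Its estimate fails with probability at most $dr^{-10}$, so this event contributes $o(1)$ to the regret of line 2.

Suppose that the estimate is correct and $r$ is large. Then $\hat a=a^*$, and every $\lambda\in\Theta$ with $\|\lambda-\hat\theta\|_\infty\le r^{-1/2}$ lies in $\mathcal N$. Hence the test from Step A is admissible. Moreover, $\Delta_{a^*}(\hat\theta)=0$ and $\Delta_a(\hat\theta)=(1+o(1))\Delta_a$ for $a\ne a^*$. The selected test thus has regret at most $(1+o(1))\,r\sum_{a\neq a^*}c'_a\Delta_a$, and it accepts with probability at least $1-r^{-10}$.

It follows that epoch $s$ fails to confirm $a^*$ with probability $O(s^{-10})$. So epoch $r$ runs $\mathrm{Elim}(H_r)$ with probability $O(r^{-9/2})$, which adds $O(r^{-5/2})$ to the expected regret. ∎

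## 5 Conclusion

We determined the asymptotically optimal regret of structured quantum bandits with multiple plays at non-degenerate instances. The coefficient has the form of the Graves–Lai program, with the sum of Kullback–Leibler divergences replaced by a plurisubharmonic function that the agent may choose. It is bounded independently of the gaps and of the number of actions, and attaining it in general requires entanglement between queries to different arms.

Our guarantees are asymptotic at a fixed instance, and we make no claim about the computation needed to select a test. We also leave open the instances that violate Assumption 2, and the worst-case coefficient for linear bandits, which Theorem 3 places between $(D-1)/2$ and $2(D-1)/\pi$.
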